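# Worst-Case MM Solution Paths for Nonconvex Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized regression is usually computed on a grid of penalty parameters, with each estimate starting the next problem. For nonconvex problems, Wang (2019) proved that limit points of the majorization-minimization (MM) algorithm are stationary, and found that a backward pass through the grid can improve on the usual forward pass. This article constructs examples that limit both findings. They have $p$ standardized predictors and $O(p)$ observations. We treat least squares with the MCP, and smooth even nonconvex losses with the LASSO, SCAD or MCP, provided the curvature of the loss at zero exceeds the concavity of the penalty there. The results hold for every MM algorithm with convex surrogates and every grid whose relative spacing is below a fixed negative power of $p$. First, the forward path, run to convergence, can require $2^{\Omega(p)}$ iterations at one grid value. Second, if forward and backward passes alternate below $\lambda_{\max}$, each round can be made to execute one instruction of an arbitrary program. The selected variables can then cycle with period $2^{\Omega(p)}$. For least squares and the ClossR loss, predicting the selection is PSPACE-hard. The least squares designs miss the eigenvalue condition for convexity by at most $1/p$.

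## 1 Introduction

In regression with many predictors, variables are often selected by adding a penalty such as the LASSO, SCAD or MCP to a loss function (Tibshirani 1996; Fan and Li 2001; Zhang 2010). A good penalty parameter is not known in advance, so the estimate is computed along a grid with warm starts. If the loss or the penalty is nonconvex, the order in which the grid is visited becomes part of the estimator.

Wang (2019) studied MM algorithms for such problems. Theorems 7 and 8 there establish stationarity of the limits, without a rate. That article also proposed a backward path, which was more reliable in simulation than the forward path. Two improvements suggest themselves. One could seek a surrogate with a polynomial iteration bound, and one could alternate the two paths until they settle. Path following does have strong guarantees for sparse models under restricted convexity conditions (Wang, Liu and Zhang 2014).

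In this article, we show that neither improvement is available in the worst case. We treat smooth nonconvex regression losses and least squares with the MCP, as specified in Assumption 1. Surrogates are convex and grids are polynomially fine. There are three contributions. First, the forward path can need exponentially many iterations to converge, whichever surrogates are chosen. Second, passes that alternate below $\lambda_{\max}$ can simulate any program, and in particular can cycle through exponentially many models. Third, for least squares and the ClossR loss, the outcome of either procedure is PSPACE-hard to predict.

Earlier lower bounds concern other questions. Global minimization with concave penalties is NP-hard (Chen et al. 2017), and finding a stationary point of a quadratic program is CLS-complete (Fearnley et al. 2024). The exact LASSO path can have exponentially many pieces (Mairal and Yu 2012), although each grid value is a convex problem. The closest predecessor of our first result is Jarre (2013), who proved that polygonal descent paths for Nesterov's quartic Chebyshev–Rosenbrock function need exponentially many segments. PSPACE-hardness of a particular limit is known for discrete local search (Papadimitriou et al. 1990) and for homotopy methods in games (Goldberg et al. 2013). Responses that repeat only after several driving cycles have been observed in disordered physical systems (Deutsch and Narayan 2003; Keim and Paulsen 2021). We know of no earlier exponential period or simulation theorem for regularization paths.

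The construction borrows three ideas. Combinatorial constraints are encoded by a quadratic form (Motzkin and Straus 1965). A computation is represented by a narrow channel of low energy (Bennett 1982). A clock gives direction to a system with symmetric interactions (Orponen 1996).

Section 2 describes the estimation problems and Section 3 the algorithms. Section 4 states the results, and Section 5 discusses their scope. The construction and all proofs are in the supplement.

## 2 Penalized estimation

For an $n\times p$ design $X$ and a response $y$, let
$$F_\lambda(\beta)=L(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|),\qquad L(\beta)=\frac1n\sum_{i=1}^n\Gamma\big(y_i-(X\beta)_i\big).$$
This is the regression criterion of Wang (2019) without intercept or ridge term. The penalty is the LASSO, the SCAD with $a>2$, or the MCP with $a>1$. Each is nondecreasing in $\lambda$ and satisfies
$$p_\lambda(t)=\lambda t-\nu t^2/2\qquad(0\le t\le\lambda),\tag{1}$$
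where $\nu=1/a$ for the MCP and $\nu=0$ otherwise.

Put $\lambda_{\max}=\|\nabla L(0)\|_\infty$. A point is *$\delta$-stationary* if the Clarke subdifferential of $F_\lambda$ there contains a vector of sup norm at most $\delta\lambda_{\max}$.

**Assumption 1.** One of the following holds.

- (A) $\Gamma$ is even and three times continuously differentiable, $\Gamma''(0)>\nu$, and $\Gamma''(y_*)<0$ for some $y_*$.
- (B) $\Gamma(u)=u^2/2$ and the penalty is the MCP.

The ClossR loss $1-\exp(-u^2/2\sigma^2)$ satisfies (A) for every $\sigma$ with the LASSO or SCAD, and for $\sigma^2<a$ with the MCP.

Fix $\omega\in(0,1)$. A data set is *regular* if the columns of $X$ are centered, $\Sigma=X^\top X/n$ has unit diagonal, and the following holds.

- Under (A), all correlations are at most $\omega$ in absolute value, $\Sigma\succeq(1-\omega)I$, and all but a fraction $\omega$ of the observations satisfy one linear model exactly.
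- Under (B), $\Sigma\succeq(1/a-1/p)I$.

## 3 MM algorithms

### 3.1 Convex surrogates

An *MM algorithm with convex surrogates* chooses at iteration $k$ a convex function $Q_k\ge F_\lambda$ with $Q_k(\beta^{(k)})=F_\lambda(\beta^{(k)})$. It then moves to a point with $Q_k(\beta^{(k+1)})\le Q_k(\beta^{(k)})$. The surrogate may take the value $+\infty$ and may be chosen in any way.

This covers quadratic majorization combined with the local linear approximation of Zou and Li (2008). It covers Algorithm 3 of Wang (2019) whenever its penalized least squares subproblem is convex, as it always is for the LASSO. Under (B) it also covers coordinate descent on standardized data (Breheny and Huang 2011), since $F_\lambda$ is convex on coordinate lines.

**Lemma 1.** *For an MM algorithm with convex surrogates, all segments $[\beta^{(k)},\beta^{(k+1)}]$ and all limit points lie in the connected component of $\{F_\lambda\le F_\lambda(\beta^{(0)})\}$ that contains $\beta^{(0)}$.*

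A *descent solver with tolerance $\delta$* is any rule that returns a $\delta$-stationary point of this component. An MM algorithm with convex surrogates is one if it returns a $\delta$-stationary iterate or limit point. We allow $\delta=0$.

### 3.2 Solution paths

Fix $0<t_0<t_1<1$. A grid has *mesh* $\Delta$ if consecutive values differ by at most $\Delta\lambda_{\max}$. A *pass* visits a monotone grid, including its endpoint, and starts the solver each time at the preceding output. The *forward path* is the pass from $\lambda_{\max}$ to $t_0\lambda_{\max}$ started at zero.

> **Algorithm 1: Alternating paths**
> 1. Initialize $\beta=0$ and $\lambda=\lambda_{\max}$.
> 2. For $k=1,2,\ldots$, perform round $k$:
>    - Make a forward pass down to $t_0\lambda_{\max}$.
>    - Make a backward pass up to $t_1\lambda_{\max}$, and call its output $\hat\beta^{[k]}$.

The turning point $t_1$ may be any fixed number below one. A backward pass that ended at zero would only restart the forward path.

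## 4 Convergence analysis

Throughout, $C$ and $m_0$ are sufficiently large constants depending only on $\Gamma$, the penalty, $\omega$, $t_0$ and $t_1$. All grids have mesh at most $p^{-C}$, which is possible with polynomially many values.

**Theorem 1.** *Suppose Assumption 1 holds and $m\ge m_0$. There is a regular data set with $p\le86m$ and $n\le Cp$ having the following property. Compute the forward path by any MM algorithm with convex surrogates and tolerance $\delta\le2^{-p}$. Then at some grid value more than $2^m$ iterations are needed. If $\hat\beta$ is the output there, each of the first $2^m$ iterates gives a coefficient of at least $\|\hat\beta\|_\infty/3$ to a variable that $\hat\beta$ does not select.*

Under (B), the eigenvalue threshold is sharp. If $\Sigma$ has unit diagonal and $\Sigma\succeq(1/a+1/p)I$, then $F_\lambda$ is strongly convex. Quadratic majorization with curvature $pI$ then contracts the distance to the minimizer by the factor $1-p^{-2}$, by the usual proximal gradient bound. Lowering the eigenvalue bound by $2/p$ makes every convex surrogate exponentially slow in the worst case.

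To describe alternating paths, we need a notion of program. A *program* has $m$ registers with values in $\{0,1,2\}$, initially zero, and $T\ge2$ instructions executed cyclically. Instruction $\tau$ reads the contents $q=(q_1,q_2,q_3)$ of three distinct registers and writes $f_\tau(q)$ to the first, called its *target*. Consecutive instructions have different targets. The function $f_\tau$ may be partial, and the program halts on an undefined input. We assume that $f_1(0,0,0)$ is defined.

**Theorem 2.** *Suppose Assumption 1 holds. For every program with $m\ge m_0$ there is a regular data set with $p\le4m+81T+1$ and $n\le Cp$, including a predictor $(i,e)$ for each register $i$ and value $e$, with the following property. Run Algorithm 1 with any descent solver of tolerance $\delta\le p^{-C}$. If the program executes at least $k$ instructions, then $\hat\beta^{[k]}$ selects $(i,e)$ if and only if register $i$ holds $e$ after $k$ instructions. This remains true when every entry of $(X,y)$ is changed by at most $p^{-C}$.*

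Theorem 2 needs neither exponential precision nor any special behavior of the solver. The data determine the sequence of selected models.

**Theorem 3.** *Suppose Assumption 1 holds and $m\ge m_0$. Each of the following occurs for some regular data set with $p\le86m$ and $n\le Cp$.*

*(a) For every descent solver with $\delta\le p^{-C}$, the supports of $\hat\beta^{[k]}$ are eventually periodic, with least period at least $2^m$.*

*(b) For every descent solver with $\delta\le2^{-p}$, the values $F_{t_1\lambda_{\max}}(\hat\beta^{[k]})$ decrease strictly for $k=1,\ldots,2^m$.*

*Under (B), there is also a linear model with Gaussian predictors and standard normal errors for which the conclusion of (a) holds with probability at least $1-1/p$ whenever $n\ge p^C$.*

Thus waiting for the selection to stabilize may never end, and continuing while the objective improves may take exponentially many rounds. Since there are only $2^p$ supports, the number of models visited has the largest possible exponential order.

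**Theorem 4.** *Suppose (B) holds, or (A) holds with the ClossR loss, and let the fixed parameters be rational. Given rational data and an index $j$, it is PSPACE-hard to decide*

*(a) whether $j$ is selected at the end of the forward path, with $\delta\le2^{-p}$;*

*(b) whether some $\hat\beta^{[k]}$ selects $j$, with $\delta\le p^{-C}$.*

*On the hard instances, the answer is the same for all descent solvers and all permitted grids.*

## 5 Discussion

Under Assumption 1, stationarity of MM limits cannot be strengthened to a bound polynomial in $n$, $p$ and $\log(1/\delta)$, for any choice of convex surrogates. Repeating the forward and backward paths need not remove their disagreement. For least squares with the MCP, both failures begin immediately beyond the convexity threshold.

These are worst-case results about coefficients and selected variables. The models visited have nearly equal objective values, and we claim no large loss in prediction. Coarse grids are not covered. Neither are methods that jump between components of a sublevel set, although Theorem 4 applies to any method that reproduces the path. Least squares with the SCAD, and the classification losses of Wang (2019), remain open.

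# Supplementary Information

## A Technical details of the construction

We encode a program by a graph in $\mathbb R^p$ and build a quadratic criterion whose low values lie near that graph. A small additional term determines how a solver moves along it.

### A.1 The graph of a program

The predictors form $g=m+1$ groups. Register $i$ has the group $\{(i,0),(i,1),(i,2),(i,*)\}$, where $*$ is a blank. The *head* group consists of a state $o$ and the states $(\tau,q,l)$, with $q$ in the domain of $f_\tau$ and $l=1,2,3$. Hence $4m<p\le4m+81T+1$. For all admissible $q,q'$, draw arrows
$$o\to(1,q,1),\qquad(\tau,q,1)\to(\tau,q,2)\to(\tau,q,3)\to(\tau+1,q',1),$$
with $\tau$ taken cyclically.

Each head state permits certain register values. The state $o$ permits only zeros. The state $(\tau,q,l)$ permits the following:

- in the target, $\{q_1,*\}$, $\{*\}$ or $\{*,f_\tau(q)\}$ for $l=1,2,3$ respectively;
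- in the other two registers read, only $q_2$ and $q_3$ respectively;
- in each remaining register, any value except $*$.

Two predictors *conflict* if they are distinct head states not joined by an arrow, distinct nonblank values of one register, or a head state and a value it does not permit.

Write $M_G(x)=\sum_{j\in G}x_j$ for the mass of group $G$. Define
$$\mathcal V=\{x\ge0:\ M_G(x)=1\text{ for all }G,\ \operatorname{supp}x\text{ contains no conflict}\}.$$
Its $0/1$ points are called *vertices*, and they have five types.

| Type | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Head | $(\tau,q,1)$ | $(\tau,q,1)$ | $(\tau,q,2)$ | $(\tau,q,3)$ | $(\tau,q,3)$ |
| Target | $q_1$ | $*$ | $*$ | $*$ | $f_\tau(q)$ |

The unique vertex $v_0$ with head $o$ is also given type 4.

**Lemma 2.** *A point of $\mathcal V$ has at most $g+1$ nonzero coordinates, so $\mathcal V$ is a union of edges joining vertices that differ in one group. Each edge can be directed from a type $l$ to the type $l+1 \bmod 5$. Every vertex has at most one outgoing edge, and only a vertex of type 4 can have none. The walk from $v_0$ executes one instruction every five edges. The vertex $v_0$ has a single neighbor $v_1$.*

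### A.2 A quadratic criterion

The notation $O^*(\cdot)$ hides a factor bounded by a fixed power of $p$, independent of the parameter $\varepsilon$. We take $\varepsilon=p^{-C_1}$, with $C_1$ so large that every $O^*(\varepsilon)$ term below is as small as required. Put
$$\eta=\varepsilon^3,\qquad\theta=\varepsilon^4,\qquad0<\xi\le\varepsilon^{14},\qquad N=g+1.$$
The mesh is at most $\varepsilon^{14}$ and the tolerance is at most $\xi/N$. We write $\lambda=(1-\rho)\lambda_{\max}$, $\rho_0=1-t_0$ and $\rho_1=1-t_1$. Thus $\rho$ increases in a forward pass. We assume $Nt_0\ge2$.

Let $K(x)$ be the sum of $x_ix_j$ over conflicting pairs, with weight 1 within a group and weight 2 between groups. Let
$$V(x)=\sum_{h,j}w_{hj}x_hx_j,\qquad U_\rho(x)=V(x)+d^\top x/\rho,$$
where $h$ ranges over head states and $j$ over register values. The weights will satisfy $w_{hj}=O(\eta)$. The vector $d$ vanishes on the registers and at $o$, and $\theta\le d_h=O(\eta)$ at the other head states. Note that $U_\rho$ is affine on each edge.

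Define a symmetric matrix $H$ and a criterion $\Phi_\rho$ by
$$\tfrac12b^\top Hb=\tfrac12\sum_GM_G(b)^2+\tfrac12\Big(\sum_GM_G(b)\Big)^2+\varepsilon K(b)+V(b),$$
$$\Phi_\rho(b)=\tfrac12b^\top Hb-(N\mathbf 1-d)^\top b+N(1-\rho)\|b\|_1.$$
The diagonal entries of $H$ equal 2, and $H\succeq-O^*(\varepsilon)I$.

A data set *realizes* $\Phi$ if, for some $s>0$,
$$F_\lambda(sb)=L(0)+\frac{s\lambda_{\max}}N\big(\Phi_\rho(b)+R(b)\big)\qquad(\|b\|_\infty\le4,\ 0\le\rho\le\rho_0).\tag{2}$$
Here $R$ must be continuously differentiable and independent of $\rho$, with $R(0)=0$ and $\|\nabla R\|_\infty\le\xi$.

For $\rho>0$ we describe a coefficient vector by $x=\beta/(s\rho)$. Let $x^+,x^-$ be its positive and negative parts, and let $S=\sum_G(M_G-1)$. Expanding the squares gives
$$E_\rho(x):=\frac{\Phi_\rho(\rho x)}{\rho^2}+\frac{gN}2=\frac12\sum_G(M_G-1)^2+\frac{S^2}2+\varepsilon K(x)+U_\rho(x)+\frac{2N(1-\rho)}\rho\|x^-\|_1.\tag{3}$$
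Let $\hat E_\rho$ be the increasing affine transform of $F_\lambda(s\rho x)$ that equals $E_\rho(x)+R(\rho x)/\rho^2$ on the box in (2). On that box, $\hat E_\rho-E_\rho=O^*(\xi/\theta^2)$ for $\rho\ge\theta/2$.

The last term of (3) absorbs the contributions of negative coordinates to $\varepsilon K$ and to the linear term. Therefore, for $\|b\|_\infty\le4$ and $0\le\rho\le\rho_0$,
$$\Phi_\rho(b)+\frac{\rho^2gN}2\ge\frac12\sum_G(M_G(b)-\rho)^2+\varepsilon K(b^+)+V(b)+d^\top b^++\|b^-\|_1.\tag{4}$$

### A.3 A counter

A counter on registers $r_1,\ldots,r_\ell$ consists of the instructions
$$r_1\leftarrow(r_1\bmod2)+1,\qquad r_k\leftarrow(r_k\bmod2)+1\{r_{k-1}=2\}\quad(2\le k\le\ell).$$
They add one, modulo $2^\ell$, to $\sum_k2^{k-1}(r_k\bmod2)$. In the *halting counter*, instruction $\ell$ is undefined when its result would be 2.

Consider a program that begins with the halting counter, and whose other instructions are total and write to other registers. It completes $2^\ell-1$ cycles and halts in the next. Put
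$$A_\tau(r)=\sum_{k\le\ell}2^{k-1}(r_k\bmod2)+2^{\tau-1}1\{2\le\tau\le\ell,\ r_{\tau-1}=2\}.$$
Suppose instruction $\tau$ changes arbitrary contents $r$ to $r'$. Then $A_{\tau+1}(r')-A_\tau(r)$ is 1 for $\tau=1$ and 0 otherwise.

For a vertex $v\ne v_0$ with head $(\tau,q,\cdot)$, let $r$ be its register contents with the target read as $q_1$. Define
$$\chi(v)=5\big(TA_\tau(r)+((\tau-2)\bmod T)\big)+\operatorname{type}(v).$$
Then $\chi$ increases by one along every directed edge other than $v_0v_1$, whether or not the program visits that edge. It is a sum of terms that each depend on the head and one register. Hence it has the form of $V$, with weights $O^*(2^\ell)$. We set $\chi(v_0)=0$.

## B Proofs

**Proof of Lemma 1.** On the $k$th segment, convexity gives $F_\lambda\le Q_k\le F_\lambda(\beta^{(k)})$. The union of the segments and its closure are thus connected subsets of the closed sublevel set. ∎

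**Proof of Lemma 2.** Grade $(\tau,q,l)$ by $3(\tau-1)+l$ and $o$ by 0. Arrows raise the grade by one modulo $3T\ge6$, so they form no triangle. A support therefore contains at most two head states.

If it contains two, the values that both permit in a register are either all nonblank or just $*$. This uses the fact that consecutive targets differ. Each register then has one value. If it contains one head state, only the target can have two values.

Thus the head moves only when the target is blank or between instructions, and the target changes only under a state with $l=1$ or $l=3$. These are the transitions between successive types. From type 4, the next head state must record the actual contents of the registers read, so it is unique if it exists. The remaining claims follow. ∎

**Lemma 3.** *For $m\ge m_0$, some regular data set with $n\le Cp$ realizes $\Phi$. Property (2) persists if each data entry changes by at most $(\varepsilon\xi)^2$.*

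**Proof.** Let $\gamma_+=\Gamma''(0)$. Under (A), put
$$\gamma_-=-\Gamma''(y_*),\qquad\kappa=\min\Big\{\frac{\omega\gamma_+}3,\frac{\gamma_+-\nu}4\Big\},\qquad\Sigma_-=\frac{\gamma_+-\nu-2\kappa}{\gamma_++\gamma_-}I.$$
Under (B), put $\kappa=(1-\nu)/2$, $\gamma_-=0$ and $\Sigma_-=0$. In both cases
$$\Sigma_+=(\gamma_-\Sigma_-+\nu I+\kappa H)/\gamma_+$$
has eigenvalues bounded away from zero, and
$$\Sigma_++\Sigma_-=(1-2\kappa/\gamma_+)I+(\kappa/\gamma_+)H.$$
This matrix has the diagonal, eigenvalue and correlation properties required of regular data.

Form $X_+$ from the rows of a multiple of $\Sigma_+^{1/2}$, taken with both signs and repeated $\lceil2/\omega\rceil$ times. Give it the response $sX_+b_*$, where $\gamma_+\Sigma_+b_*=\kappa(N\mathbf1-d)$. Under (A), add a block $X_-$ of $4p$ rows: the rows of a multiple of $I$, with both signs, each paired with both responses $\pm y_*$. Choose the multiples so that $X_\pm^\top X_\pm=n\Sigma_\pm$. The resulting data are regular.

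Taylor's theorem gives, for $\|b\|_\infty\le4$ and small $s$,
$$L(sb)-L(0)=s^2\Big[\tfrac12b^\top(\nu I+\kappa H)b-\kappa(N\mathbf1-d)^\top b\Big]+R_0(b),\qquad\nabla R_0=O^*(s^3).$$
In particular, $\lambda_{\max}=s\kappa N(1+O^*(s))$. For large $m$ we have $4s\le t_0\lambda_{\max}$, so (1) applies on the box and cancels the term $\nu I$. This gives (2) with $\nabla R=O^*(s)$.

A perturbation of size $\delta'$ adds $O^*(\delta'/s)$ to this bound. Take $s=\varepsilon\xi$ and $\delta'\le s^2$. ∎

Under (B), $R_0=0$, so one may instead take $s=1$. In that case (2) holds for any data whose $X^\top X/n$ and $X^\top y/n$ are entrywise within $\varepsilon\xi$ of the constructed ones.

From now on, the data realize $\Phi$. Distances are in the sup norm.

**Lemma 4.** *Let $\theta/2\le\rho\le\rho_0$, $\|x\|_\infty\le4$ and $\hat E_\rho(x)\le3\eta$. Then $d^\top x^+/\rho=O^*(\eta)$, and some $z\in\mathcal V$ satisfies*
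$$x=z+O^*(\varepsilon),\qquad U_\rho(z)\le\hat E_\rho(x)+O^*(\varepsilon^4).$$

**Proof.** Apply (4) to $b=\rho x$ and divide by $\rho^2$. Since $V(x)=O^*(\eta)$, each of $(M_G-1)^2$, $\varepsilon K(x^+)$, $d^\top x^+/\rho$ and $\|x^-\|_1$ is $O^*(\eta)$.

Replace by zero every coordinate not exceeding $K(x^+)^{1/2}=O^*(\varepsilon)$. No conflicting pair survives. Rescale each group to mass one, obtaining $z\in\mathcal V$. Then $z=x+O^*(\varepsilon)$ and $z\le(1+O^*(\varepsilon))x^+$. Hence
$$U_\rho(z)\le V(x)+d^\top x^+/\rho+O^*(\varepsilon\eta),$$
and (4) completes the proof. ∎

In particular, a connected subset of $\{\hat E_\rho\le3\eta\}$ cannot cross the boundary $\|x\|_\infty=4$.

For $x$ as in Lemma 4, call a vertex $v$ an *anchor* if $x\ge1/5$ on $\operatorname{supp}v$. Then $\operatorname{supp}v\subset\operatorname{supp}z$. A vertex nearest to $z$ is an anchor, and any two anchors are equal or adjacent.

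We next record the optimality conditions. Let $x$ be an output at $\rho\ge\theta/2$, with $\|\rho x\|_\infty<4$. By (2), the subdifferential of $E_\rho$ at $x$ contains a vector of norm at most $\xi'=4\xi/\theta$. Put
$$c_j=\varepsilon\,\partial_jK(x)+\partial_jU_\rho(x).$$
Suppose that $x$ is as in Lemma 4, or that $x=O^*(1)$ and $\rho\le\theta$. At a negative coordinate, the last term of (3) would dominate the partial derivative. Hence $x\ge0$, and for $j\in G$,
$$M_G-1+S+c_j\ge-\xi',\qquad M_G-1+S+c_j\le\xi'\ \text{ if }x_j>0.\tag{5}$$
Consequently
$$x_i>0\ \Longrightarrow\ c_i\le c_j+2\xi'\quad\text{for all }j\text{ in the group of }i.\tag{6}$$

If $x$ has the support of a vertex $v$ with $d^\top v/\rho=O^*(\eta)$, then $c_i=O^*(\eta)$ on that support. In this case (5) gives
$$x=v+O^*(\eta),\qquad\hat E_\rho(x)=U_\rho(v)+O^*(\varepsilon^6).\tag{7}$$

For an edge $e$ from $v$ to a neighbor $v'$, let $j(e)$ be the coordinate gained and $i(e)$ the coordinate lost. Put $D_e=U_\rho(v')-U_\rho(v)$. Let $w$ bound $|w_{hj}|$ for all head states $h\in\operatorname{supp}x\cup\{j(e)\}$. Call $e$ *steep* if
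$$|D_e|\ge(w^2+\xi')/\varepsilon\quad\text{and}\quad|d_{j(e)}-d_{i(e)}|/\rho=O(|D_e|).$$

**Lemma 5.** *Let an output $x$ satisfy the assumptions of Lemma 4 and have anchor $v$. Then $\operatorname{supp}x$ is contained in $\operatorname{supp}v$ together with the coordinates $j(e)$ of the edges at $v$. For a steep edge $e$ at $v$:*

*(a) if $D_e>0$, then $x_{j(e)}=0$;*

*(b) if $D_e<0$, then $x_{j(e')}>0$ for another edge $e'$ at $v$.*

**Proof.** For $i\in\operatorname{supp}v$, the coordinates conflicting with $i$ are $O^*(\varepsilon)$, and $d_i/\rho=O^*(\eta)$. Thus $c_i=O^*(\varepsilon^2)$. A coordinate $j$ that conflicts with $\operatorname{supp}v$ has $c_j\ge\varepsilon/5-O^*(\eta)$, so it vanishes by (6). Every other coordinate outside $\operatorname{supp}v$ defines an edge at $v$. This proves the first claim.

It follows that $\partial_iK(x)=0$ on $\operatorname{supp}v$. By (5), every register has mass $1-S+O^*(w+\xi')$.

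Write $j=j(e)$, $i=i(e)$ and $\pi=\sum_{e'\ne e}x_{j(e')}$. By Lemma 2, the coordinates gained on distinct edges at $v$ conflict. Hence $\pi\le\partial_jK(x)\le2\pi$.

The linear function $(\partial_j-\partial_i)V$ does not involve the group of $j$. Moving each mass $x_{j(e')}$, $e'\ne e$, back to $i(e')$ changes it by $O^*(w)\pi$. After this move, its value on a register edge is the head mass times $V(v')-V(v)$. On a head edge, its value is $(1-S)(V(v')-V(v))+O^*(w^2+\xi')$. Steepness now gives
$$c_j-c_i=(1+O^*(\varepsilon))D_e+\alpha\varepsilon\pi\quad\text{for some }\alpha\in[1/2,3].$$
Both conclusions follow from (6), since $x_i>0$. ∎

**Lemma 6.** *On the forward path, the output at the last grid value with $\rho\le\theta$ has the support of $v_0$ and satisfies (7).*

**Proof.** Since $p_\lambda$ is nondecreasing in $\lambda$, all starts and outputs satisfy $F_\lambda\le L(0)$.

Let $\rho\le\theta$, $\|b\|_\infty\le4$ and $\Phi_\rho(b)+R(b)\le0$. We have $|V(b)|=O^*(\eta)\|b\|_1^2$ and
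$$\|b\|_1\le\sum_G|M_G(b)-\rho|+g\rho+2\|b^-\|_1.$$
Substituting these bounds in (4) gives $\|b\|_1=O^*(\theta)$. By connectedness and induction, the outputs stay in the box and obey this bound.

At the stated grid value, $\rho\ge\theta/2$. Hence $x=O^*(1)$ and (5) applies. The coordinates of $v_0$ have $c_i=O^*(\varepsilon)$, and all coordinates have $c_j\ge-O^*(\eta)$. Thus $M_G-1+S\ge-O^*(\varepsilon)$ for every group, and $M_G-1+S\le O^*(\varepsilon)$ for every group of positive mass.

A group of mass zero would force $S\ge1-O^*(\varepsilon)$. Some other group would then have mass above one, contradicting the second inequality. Both inequalities therefore hold for all groups, and $M_G=1+O^*(\varepsilon)$.

A head state $h\ne o$ has $c_h\ge1-O^*(\eta)$, so $x_h=0$ by (6). Each register value other than 0 conflicts with $o$, so it has $c_j\ge2\varepsilon-O^*(\varepsilon^2)$. The value 0 has $c_i\le\varepsilon+O^*(\varepsilon^2)$. Another application of (6) finishes the proof. ∎

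**Lemma 7.** *Consider a forward pass within $[\theta/2,\rho_0]$ or a backward pass within $[\rho_1,\rho_0]$. Suppose it begins at $\bar\rho$, with an output that has the support of a vertex $v$ and satisfies (7). Put*
$$\Lambda(\rho)=U_{\bar\rho}(v)+\|d\|_\infty(1/\rho-1/\bar\rho)_+,$$
*and suppose $\Lambda\le5\eta/2$ throughout. Let $\mathcal B$ be a set of pairwise nonadjacent vertices, possibly empty. Suppose that, throughout the pass, $U_\rho\ge\Lambda(\rho)+\eta/5$ at all points of $\mathcal V$ within distance $1/4$ of $\mathcal B$.*

*Then all starts and outputs satisfy the assumptions of Lemma 4. Each output has an anchor in the component of $\mathcal V\setminus\mathcal B$ containing $v$.*

**Proof.** We show inductively that $\hat E_\rho\le\Lambda(\rho)+O^*(\varepsilon^4)$. The solver does not increase $\hat E_\rho$, so only changes of grid value matter.

When $\rho$ changes to $\rho'$, the output $x\ge0$ becomes the start $tx$, where $t=\rho/\rho'$. By (5), the derivative of $E_\rho(tx)$ in $t$ at $t=1$ is $O^*(\xi')$. Therefore
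$$E_{\rho'}(tx)-E_\rho(x)=t\,d^\top x\,(1/\rho'-1/\rho)+O^*\big(\xi'|t-1|+(t-1)^2\big).$$

In a forward pass the first term is nonpositive. In a backward pass it is at most $(1+O^*(\varepsilon))\|d\|_\infty(1/\rho'-1/\rho)$. We have $|t-1|\le2\varepsilon^{14}/\theta$ and $\sum|t-1|\le2/\theta$, so the error terms sum to $O^*(\varepsilon^6)$. The changes in $R(b)/\rho^2$ also sum to $O^*(\xi/\theta^2)=O^*(\varepsilon^6)$. This proves the bound, and Lemma 4 keeps each solve inside $\|x\|_\infty<4$.

Two points of a connected set can be joined within it by a finite chain with arbitrarily small steps. Apply Lemma 4 to such chains, one for each solve. This gives a chain in $\mathcal V$ that starts at $v$, has steps $O^*(\varepsilon)$, and stays more than $1/4$ from $\mathcal B$.

Suppose $z,z'\in\mathcal V$ are within a small distance $\gamma$. Every coordinate with $z_j>\gamma$ belongs to $\operatorname{supp}z'$. If there are $g+1$ of these, the two points share an edge. Otherwise they lie on edges at a vertex within $\gamma$ of $z$. The chain therefore remains in one component of $\mathcal V\setminus\mathcal B$.

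Finally, consider the edge containing the point $z$ of an output. If one endpoint is in $\mathcal B$, the other is an anchor. Otherwise the nearer endpoint is an anchor. ∎

**Proof of Theorem 1.** Take a program that begins with a halting counter, as in Section A.3. Put
$$\zeta=\varepsilon^54^{-\ell},\qquad\xi=\varepsilon^{14}4^{-\ell},\qquad d_h=\theta\quad(h\ne o),$$
$$V(v_0)=2\theta/\rho_0,\qquad V(v)=-\zeta\chi(v)\quad(v\ne v_0).$$
Since $\ell\le p/4$, the tolerance $2^{-p}$ is at most $\xi/N$ for large $m$. Lemma 3 supplies the data.

Apply Lemma 6, and then Lemma 7 with $\mathcal B=\emptyset$. All subsequent anchors lie in the component of $v_0$. Walks from adjacent vertices end at the same vertex, so this component has exactly one vertex without an outgoing edge. It is the halting configuration $v_\infty$.

Along each directed edge other than $v_0v_1$, the value $U_\rho$ falls by $\zeta$. Such an edge is steep when $x_o=0$, because then $w^2=O^*(\zeta^24^\ell)=O^*(\varepsilon^5\zeta)$ and $\xi'=4\varepsilon^5\zeta$.

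Suppose an output has an anchor $v\notin\{v_0,v_1\}$. Then $x_o=0$ by Lemma 5. Part (a) of that lemma excludes mass on the incoming edges, and part (b) then excludes an outgoing edge. Hence $v=v_\infty$, and the output has its support.

At $\rho_0$, the value $U_{\rho_0}$ falls along $v_0v_1$ by $\theta/\rho_0+O^*(\varepsilon^5)$. This edge is steep, with $w=O(\theta)$. By Lemma 5(b), $v_0$ is not an anchor. If $v_1$ were an anchor, Lemma 5(a) would give $x_o=0$, and the preceding argument would give a contradiction. The forward path therefore ends with the support of $v_\infty$.

Consider the first grid value after that of Lemma 6 at which the output has this support. Its start has an anchor in $\{v_0,v_1\}$. By Lemma 1, the midpoint of two consecutive iterates satisfies the assumptions of Lemma 4. The midpoint is at least $1/11$ on the supports of the anchors of both iterates. These anchors are thus equal or adjacent, so each iteration advances at most one edge.

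The function $\chi$ shows that $v_\infty$ is more than $2^\ell$ edges from $v_0$ and $v_1$. For each of the first $2^\ell$ iterates, a vertex nearest to its point $z$ therefore differs from $v_\infty$. That iterate is at least $1/2-O^*(\varepsilon)$ at some coordinate outside $\operatorname{supp}v_\infty$, while the output equals $v_\infty+O^*(\varepsilon)$.

For the theorem, take the halting counter alone. Then $\ell=T=m$ and $p\le86m$. ∎

**Proof of Theorem 2.** Let $\xi=\varepsilon^{14}$. Choose constants $\kappa_1>0$ and $\kappa_2$ such that $\mu(\rho)=\kappa_1/\rho-\kappa_2$ satisfies $\mu(\rho_1)=2$ and $\mu(\rho_0)=-2$.

Put $d_h=\theta+\kappa_1\eta$ for the states $(\tau,q,1)$, and $d_h=\theta$ for the other states $h\ne o$. Using weights between each head state and its target, let $V/\eta$ equal $1-\kappa_2,-\kappa_2,1,\frac12,0$ on types $0,\ldots,4$. Apart from the nonnegative term $\theta/\rho$ at vertices other than $v_0$, the values of $U_\rho/\eta$ are as follows.

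| Type | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| General $\rho$ | $1+\mu$ | $\mu$ | $1$ | $1/2$ | $0$ |
| $\rho=\rho_0$ | $-1$ | $-2$ | $1$ | $1/2$ | $0$ |
| $\rho=\rho_1$ | $3$ | $2$ | $1$ | $1/2$ | $0$ |

At $\rho_0$ and $\rho_1$ all edges are steep, since $|D_e|\ge\eta/3$ and $w=O(\eta)$. Take the data from Lemma 3, with or without perturbation.

*Forward pass.* Suppose the pass begins with the support of a type 4 vertex $v$ that has an outgoing edge. In the first round this holds from the grid value of Lemma 6. Here $\Lambda=O(\varepsilon^4)$.

Let $\mathcal B$ consist of the vertices of type 2. Since $\mu\ge-2$, we have $U_\rho\ge\eta/4$ within $1/4$ of $\mathcal B$, so Lemma 7 applies. In the component of $v$, outgoing edges lead every vertex to the same type 1 vertex $u$, two steps after $v$.

At $\rho_0$, every directed edge descends except those from type 1 to type 2. Lemma 5(a) excludes mass on the incoming edges of the anchor. By Lemma 5(b), the anchor cannot have type 3, 4 or 0. It is therefore $u$. All edges ascend away from $u$, so the output has the support of $u$ and satisfies (7).

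*Backward pass.* Starting from $u$, we have $\Lambda(\rho)=\eta\mu(\rho)+O(\varepsilon^4)$. Let $\mathcal B$ consist of the vertices of type 0. Since $\mu\le2$, we have $U_\rho\ge\eta(\mu+1/4)$ within $1/4$ of $\mathcal B$, so Lemma 7 applies again. The component of $u$ contains exactly one vertex of type 4, three steps after $u$.

At $\rho_1$, every directed edge descends except those from type 4 to type 0. As before, the output has the support of this type 4 vertex and satisfies (7).

Each round thus advances five edges, which executes one instruction by Lemma 2. Errors do not accumulate, because (7) holds afresh at the end of every pass. ∎

**Proof of Theorem 3.** (a) Apply the preceding proof to the nonhalting counter with $\ell=T=m$. The supports follow a deterministic walk on finitely many vertices, so they are eventually periodic. All $2^m$ counter values recur, so the period is at least $2^m$.

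For the Gaussian statement, use the version of Lemma 3 with $s=1$. Draw rows from $N(0,\Sigma_+)$ and take the regression vector $b_*$. Its entries are $O^*(1)$. By Chebyshev's inequality and a union bound, $n\ge p^C$ puts $X^\top X/n$ and $X^\top y/n$ within $\varepsilon\xi$ of their means with probability at least $1-1/p$. On this event (2) holds.

(b) Use the halting counter with $\ell=T=m$, and take $\zeta$ and $\xi$ from the proof of Theorem 1. Subtract $\zeta\chi$ from the function $V$ of Theorem 2. This changes $U_\rho$ by $O^*(\varepsilon^5)$, so that proof still applies.

At the end of a round, the output has the support of a type 4 vertex $v\ne v_0$. On that support, with the original $V$, the function $E_{\rho_1}$ is the same strongly convex quadratic in the $g$ masses for every such $v$. Its minimizer has head mass $\alpha_1$ and a common register mass $\alpha_2$, both $1+O^*(\theta)$.

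The new weights are $O^*(\zeta2^m)$. Hence the output has value
$$\hat E_{\rho_1}=\text{constant}-\alpha_1\alpha_2\zeta\chi(v)+O^*(\zeta^24^m+\xi/\theta^2).$$
The error is $O^*(\varepsilon\zeta)$, while $\chi$ increases by five in each round. The values therefore decrease strictly until the program halts, which takes more than $2^m$ rounds. ∎

**Proof of Theorem 4.** Take a polynomial-space Turing machine and an input. Encode its configurations by bit strings so that the initial one is zero, and let halting configurations be fixed points. A circuit of polynomial size computes one step.

Write a program that evaluates each gate into its own register, copies the outputs back, and writes to a flag register whether the configuration is accepting. Place a halting counter before it, with $\ell\ge m_0$ and $2^\ell-1$ at least the number of configurations. The machine accepts if and only if the flag is 1 when the program halts. This is also equivalent to the flag being 1 at some time.

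Let $j$ be the predictor for the value 1 of the flag. The proof of Theorem 1 shows that every descent solver ends the forward path with the support of $v_\infty$, which gives (a). Theorem 2 gives (b).

In both cases $\log(1/\xi)$ is polynomial in the input length. The data of Lemma 3 can therefore be computed and rounded to rationals, within the permitted perturbation, in polynomial time. ∎
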